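# LOWER CLOSURE WITHOUT CONVEXITY FOR INFINITELY MANY INTEGRANDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given a tight sequence of controls and finitely many normal integrands with uniformly integrable negative parts, Balder's lower closure theorem yields one limit control that satisfies the Fatou inequality for each integrand. For a sequence of integrands this fails on the unit interval. We show that, under the same hypotheses and on every finite measure space, the inequalities can still be satisfied exactly on a set of indices of upper Banach density at least $1/2$. This set can be made to contain any prescribed finite set, and the constant $1/2$ is best possible. Positive upper density can be guaranteed if and only if the control space is finite. For integrands depending measurably on a random parameter, the inequality can be satisfied with probability at least $1/2$, which is also best possible.

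**Key words.** lower closure, relaxed controls, Lyapunov's theorem, Fatou's lemma in infinite dimensions, upper Banach density

## 1. Introduction

The lower closure theorem without convexity of Balder [2a, Thm. 3.7] concerns trajectories $x_k\to x_0$ and a tight sequence of controls $v_k$. After passage to a subsequence, it provides for every *finite* collection of normal integrands $g_j$, with uniformly integrable negative parts, a measurable selection $v_*$ of the limit points of $\{v_k(t)\}$ such that

$$\int_T g_j(\cdot,x_0,v_*)\,d\mu\le\liminf_k\int_T g_j(\cdot,x_k,v_k)\,d\mu \tag{1.1}$$

for all $j$. It contains Fatou's lemma in several dimensions [15], [1], [2b].

In infinite dimensions the exact Fatou lemma fails [14]. The literature has responded mainly in two ways. One may allow an error in the conclusion [9], [16], [2c], [3]. Or one may assume that the measure space is a Loeb space or, more generally, saturated [13], [10a], [8]. Saturation is also necessary [10a, b], and it excludes the unit interval. (Lyapunov's theorem does persist for special vector measures; cf. [12].)

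Here we keep the exact inequalities, the arbitrary measure space and the general integrands of [2a]. We ask *how many* of the inequalities (1.1), $j\in\mathbb N$, one control can satisfy. To our knowledge, nothing beyond finitely many was known in this generality. Writing $J(v_*)$ for the set of $j$ for which (1.1) holds, we obtain the following answers.

(a) One can choose $v_*$ so that, for every $r$, infinitely many blocks of $r$ consecutive indices lie at least half in $J(v_*)$ (Theorem 3.1). The proportion $1/2$ is optimal, even for two control values (Example 4.1).

(b) If the index is a random parameter, one can choose $v_*$ so that (1.1) has probability at least $1/2$ (Theorem 3.3). This is optimal too (Example 4.1).

(c) Given positive $a_n=o(n)$, one can choose $v_*$ so that $|J(v_*)\cap[1,n]|\ge a_n$ infinitely often (Theorem 3.4). For a finite control space one can obtain positive upper density (Theorem 3.5). For every infinite control space there are data for which every $J(v_*)$ has density zero (Example 4.2).

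(d) The satisfied inequalities must in general depend on $\{v_k\}$. There is a sequence of integrands, with two control values, for which Balder's conclusion holds for no infinite subfamily (Example 4.3).

In each existence result $J(v_*)$ can be made to contain a prescribed finite set, so each contains [2a, Thm. 3.7]. Different results may produce different controls.

The constant $1/2$ comes from a symmetry: a small perturbation of a relaxed control and its opposite have opposite effects on every integral. An ordinary control, however, is a large perturbation and need not have an opposite. Example 4.2 shows that the advantage can be lost completely on the way to an ordinary control. The main work is to show that it survives on blocks of fixed length. Section 2 sets up the construction, §3 contains the existence results and §4 the examples. Lemmas II–VI are proved in Appendix A.

We use the convention $(+\infty)-(+\infty)=+\infty$ for integrals. The *upper density* and the *upper Banach density* of $J\subset\mathbb N$ are, respectively,

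$$\limsup_n\frac{|J\cap[1,n]|}{n},\qquad \lim_{r\to\infty}\sup_n\frac{|J\cap(n,n+r]|}{r}.$$

A Borel function $\Phi:\mathbb R_+\to\mathbb R_+$ is *superlinear* if $\Phi(x)/x\to\infty$ as $x\to\infty$. For every integrable $f\ge0$ on a finite measure space there is a superlinear $\Phi$ with $\Phi(f)$ integrable (de la Vallée-Poussin).

## 2. Perturbations of a relaxed control

Let $(T,\mathcal T,\mu)$ be a finite measure space, and let $X$ and $V$ be Borel subsets of compact metric spaces. A *normal integrand* is a product measurable function with values in $(-\infty,+\infty]$ that is lower semicontinuous for each fixed $t\in T$. Throughout, $x_k:T\to X$ and $v_k:T\to V$ are measurable,

$$x_k(t)\to x_0(t)\ \text{ a.e.},\qquad \sup_k\int_T h(\cdot,v_k)\,d\mu<\infty, \tag{2.1}$$

where $h\ge0$ is a normal integrand with all sets $\{v:h(t,v)\le\gamma\}$, $\gamma\in\mathbb R$, compact. The second condition is *tightness*.

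We quote the following from [2a, Thm. I, Remark 2.7 and (3.34)–(3.36)].

**THEOREM I.** *Under (2.1) there are a subsequence, again indexed by $k$, and a transition probability $\delta$ from $T$ to $V$ with the following properties. For a.e. $t$, $\delta(t)$ is carried by the limit points of $\{v_k(t)\}$. It is a Dirac measure a.e. on the purely atomic part of $T$. The function $h$ is integrable for $\nu=\mu\otimes\delta$. Finally,*

$$\int_T\int_V g(t,x_0(t),v)\,\delta(t)(dv)\,\mu(dt)\le\liminf_k\int_T g(\cdot,x_k,v_k)\,d\mu \tag{2.2}$$

*for every normal integrand $g$ such that $\{g^-(\cdot,x_k,v_k)\}_k$ is uniformly integrable.*

We fix this subsequence; it does not depend on the integrands below. Let $\mathcal S$ be the set of measurable $v:T\to V$ such that $v(t)$ is a.e. a limit point of $\{v_k(t)\}$.

Let $Y$ be a measurable space. A family $\{g_y\}_{y\in Y}$ of normal integrands on $T\times(X\times V)$ is *admissible* if it is jointly measurable in $(y,t,x,v)$ and $\{g_y^-(\cdot,x_k,v_k)\}_k$ is uniformly integrable for each $y$ separately. Put

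$$\alpha_y=\liminf_k\int_T g_y(\cdot,x_k,v_k)\,d\mu,\qquad J(v)=\Big\{y:\int_T g_y(\cdot,x_0,v)\,d\mu\le\alpha_y\Big\}.$$

The set $J(v)$ is measurable by Tonelli's theorem. We fix an admissible family and an arbitrary finite set $J_0\subset Y$.

We begin with three reductions. First, we define normal integrands $f_y$ on $T\times V$. If $\alpha_y=+\infty$, put $f_y=0$. Otherwise $\alpha_y$ is finite, and (2.2) shows that $g_y^+(\cdot,x_0,\cdot)$ is $\nu$-integrable. Put $f_y=g_y(\cdot,x_0,\cdot)$ if this function is $\nu$-integrable. If it is not, put $f_y=\max(g_y(\cdot,x_0,\cdot),-K)$, with the least $K\in\mathbb N$ for which $\int f_y\,d\nu\le\alpha_y$. The $f_y$ are jointly measurable, each is $\nu$-integrable, and

$$\int_T f_y(\cdot,v)\,d\mu\le\int f_y\,d\nu\quad\Longrightarrow\quad y\in J(v). \tag{2.3}$$

Second, on the purely atomic part we let every control take the value that carries $\delta(t)$. This part contributes equally to both integrals in (2.3). So we may suppose in all proofs that $\mu$ is a nonatomic probability.

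Third, we pass to a countably generated sub-$\sigma$-algebra of $\mathcal T$ on which $\mu$ is still nonatomic and for which $\delta$, $h$ and $(y,t,v)\mapsto f_y(t,v)$ are measurable. Then $L_1=L_1(\nu)$ is separable. The controls we construct satisfy $v(t)\in\operatorname{supp}\delta(t)$ a.e., so they belong to $\mathcal S$.

For $u\in L_\infty=L_\infty(\nu)$ and $f\in L_1$ write

$$\langle u,f\rangle=\int uf\,d\nu,\qquad Ef(t)=\int_V f(t,v)\,\delta(t)(dv).$$

Define

$$U=\{u\in L_\infty:Eu=0,\ \langle u,f_y\rangle=0\text{ for }y\in J_0\},\qquad D=\{u\in U:\operatorname{ess\,inf}(1+u)>0\}.$$

If $u\in U$ and $1+u\ge0$, then $\delta_u(t)=(1+u(t,\cdot))\delta(t)$ is a transition probability. Let $U_\perp\subset L_1$ be the annihilator of $U$, and put

$$J'(u)=\{y:\langle u,f_y\rangle<0\text{ or }f_y\in U_\perp\}.$$

Note that $J_0\subset J'(u)$ for every $u\in U$.

We write $u_n\rightharpoonup u$ for weak\* convergence. Call $O\subset D$ *open* if every sequence in $D$ that converges weak\* to a point of $O$ lies eventually in $O$. This defines a topology on $D$, to which the word *dense* will refer. In particular, a strict inequality $\langle u,f\rangle<\gamma$ defines an open set.

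Let $(\hat V,d)$ be a compact metric space containing $V$, with $d\le1$. For measurable $z:T\to V$ put $d_z(t,v)=d(v,z(t))$. Call $u\in D$ *$\varepsilon$-pure* if $\langle1+u,d_z\rangle<\varepsilon$ for some $z$. The $\varepsilon$-pure elements form an open set.

**LEMMA II.** *For every $\varepsilon>0$ and $u\in D$ there are $L\in\mathbb N$ and $\varepsilon$-pure $u_{n,l}\in D$, $n\in\mathbb N$, $1\le l\le L$, such that $u=L^{-1}\sum_l u_{n,l}$ for each $n$ and $u_{n,l}\rightharpoonup u$ for each $l$.*

Call a nonempty set $\mathcal C\subset D$ *purifiable* if, for every $\varepsilon>0$, its $\varepsilon$-pure elements are dense in it. By Lemma II every nonempty open set is purifiable.

**LEMMA III.** *Let $\mathcal C$ be purifiable and $0\le H\in L_1$. For $s\in\mathbb N$ let $\mathcal O_s$ be a collection of open sets whose union contains a dense subset of $\mathcal C$. Then there are $O_s\in\mathcal O_s$, $u_s\in\mathcal C\cap O_1\cap\dots\cap O_s$ and $v_*\in\mathcal S$ such that*

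$$\sup_s\langle1+u_s,H\rangle<\infty,\qquad \int_T h(\cdot,v_*)\,d\mu<\infty.$$

*Moreover,*

$$\int_T f(\cdot,v_*)\,d\mu\le\liminf_{s\in S}\langle1+u_s,f\rangle \tag{2.4}$$

*for every $\nu$-integrable normal integrand $f$ and every infinite $S\subset\mathbb N$ such that $\sup_{s\in S}\langle1+u_s,\Phi(f^-)\rangle<\infty$ for some superlinear $\Phi$.*

For sequences of integrands we use this in the following form.

**PROPOSITION 2.1.** *Let $Y=\mathbb N$. Let $\mathcal C$ be purifiable, with $\lambda\mathcal C\subset\mathcal C$ for $0<\lambda\le1$. For $s\in\mathbb N$ let $\mathcal A_s$ be a collection of finite subsets of $\mathbb N$ such that*

$$\{u\in\mathcal C:J'(u)\text{ contains a member of }\mathcal A_s\}$$

*is dense in $\mathcal C$. Let $1<C_j\to\infty$. Then there is $v_*\in\mathcal S$, with $h(\cdot,v_*)$ integrable, such that $J(v_*)$ contains $J_0$ and a member of each $\mathcal A_s$, and*

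$$\int_T g_j(\cdot,x_0,v_*)\,d\mu\le C_j\alpha_j\quad\text{for every }j\text{ with }g_j\ge0. \tag{2.5}$$

*Proof.* Let $\Lambda$ consist of those $u\in D$ for which $\langle1+u,f_j\rangle<C_j\langle1,f_j\rangle$ whenever $f_j\ge0$ and $\langle1,f_j\rangle>0$. This set is open. Indeed, if $u_n\rightharpoonup u\in\Lambda$, then $1+u_n\le M$ for some $M$, and only the finitely many $j$ with $C_j\le M$ need checking. Since $0\in\Lambda$, the set $\mathcal C\cap\Lambda$ is nonempty. It inherits the density properties of $\mathcal C$.

Choose superlinear $\Phi_j$ and $c_j>0$ such that $H=\sum_jc_j\Phi_j(f_j^-)$ is integrable. Apply Lemma III to $\mathcal C\cap\Lambda$, with $\mathcal O_s$ consisting of the open sets $\{u:A\subset J'(u)\}$, $A\in\mathcal A_s$. Then (2.4) holds for every $f_j$, with $S=\mathbb N$. By (2.3), an index that lies in $J'(u_s)$ for all large $s$ lies in $J(v_*)$. Finally, (2.5) follows from (2.4) and $u_s\in\Lambda$. QED

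## 3. Lower closure for infinitely many integrands

The symmetry mentioned in §1 enters through the next lemma.

**LEMMA IV.** *Let $(Z,\pi)$ be a probability space, and let $b:Z\to L_1$ be such that $\langle u,b(\cdot)\rangle$ is measurable for all $u\in U$. Put*

$$\psi(u)=\pi\{\langle u,b\rangle<0\}+\tfrac12\pi\{b\in U_\perp\}.$$

(a) *There is $w\in U$ with $\langle w,b\rangle\ne0$ a.e. on $\{b\notin U_\perp\}$.*

(b) *There is a nonempty open $O\subset D$, with $\lambda O\subset O$ for $0<\lambda\le1$, in which $\{u\in O:\psi(u)\ge1/2\}$ is dense.*

The following is the central lemma of the paper. It is obtained by applying Lemma IV to generalized limits of the normalized functions $f_j$.

**LEMMA V.** *Let $Y=\mathbb N$. There is a nonempty open $O\subset D$, with $\lambda O\subset O$ for $0<\lambda\le1$, such that for all $r,n_0\in\mathbb N$ the set*

$$\{u\in O:|J'(u)\cap(n,n+r]|\ge r/2\text{ for some }n\ge n_0\}$$

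*is dense in $O$.*

**THEOREM 3.1.** *Suppose that (2.1) holds, that $\{g_j\}_{j\in\mathbb N}$ is admissible and that $J_0\subset\mathbb N$ is finite. Then there is $v_*\in\mathcal S$ with $J_0\subset J(v_*)$ such that, for every $r\in\mathbb N$,*

$$|J(v_*)\cap(n,n+r]|\ge r/2\quad\text{for infinitely many }n. \tag{3.1}$$

*In particular, $J(v_*)$ has upper Banach density at least $1/2$. Given $1<C_j\to\infty$, one can require in addition that (2.5) hold and that $h(\cdot,v_*)$ be integrable.*

*Proof.* Apply Proposition 2.1 to the set $O$ of Lemma V. For each of the countably many pairs $(r,n_0)$, use the collection of sets that have at least $r/2$ elements and lie in some $(n,n+r]$ with $n\ge n_0$. QED

**COROLLARY 3.2** (Fatou's lemma in countably many dimensions). *Let $\phi_k=(\phi_k^j)_j:T\to\mathbb R^{\mathbb N}$ have integrable coordinates. Suppose, for each $j$, that $\{(\phi_k^j)^-\}_k$ is uniformly integrable and that $\alpha_j=\lim_k\int\phi_k^j\,d\mu$ exists in $\mathbb R$. Then there is $\phi_*:T\to\mathbb R^{\mathbb N}$ with integrable coordinates such that $\phi_*(t)$ is a.e. a limit point of $\{\phi_k(t)\}$ in the product topology and*

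$$\Big\{j:\int_T\phi_*^j\,d\mu\le\alpha_j\Big\}$$

*has upper Banach density at least $1/2$. This set can be made to contain any prescribed finite set.*

*Proof.* The hypotheses give $M_j=\sup_k\int|\phi_k^j|\,d\mu<\infty$. Apply Theorem 3.1 with $V=\mathbb R^{\mathbb N}$, $v_k=\phi_k$, $g_j=v^j$ and $h=\sum_j2^{-j}|v^j|/(1+M_j)$. QED

In contrast with the approximate lemmas cited in §1, the inequalities retained here carry no error. In contrast with the exact ones, nothing is assumed about the finite measure space.

Next we let the index be random, as in a control problem with an uncertain parameter.

**THEOREM 3.3.** *Suppose that (2.1) holds, that $\{g_y\}_{y\in Y}$ is admissible, that $J_0\subset Y$ is finite and that $\pi$ is a probability on $Y$. Then there is $v_*\in\mathcal S$ with $J_0\subset J(v_*)$ and $\pi(J(v_*))\ge1/2$.*

*Proof.* Apply Lemma IV with $b(y)=f_y$, and put $\mathcal C=\{u\in O:\psi(u)\ge1/2\}$. This set is purifiable, since it is dense in $O$ and the $\varepsilon$-pure elements are open and dense in $O$.

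Put $a(y)=(1+\|f_y\|_1)^{-1}$. Then $a(y)f_y^-$ is $\pi\otimes\nu$-integrable, so for some superlinear $\Phi$ the function

$$H_0=\int_Y\Phi(a(y)f_y^-)\,\pi(dy)$$

belongs to $L_1$. Let $H=H_0+\sum_{y\in J_0}\Phi_y(f_y^-)$, with superlinear $\Phi_y$ chosen so that $H\in L_1$. Apply Lemma III with $\mathcal O_s=\{D\}$. By (2.3) and (2.4), $J_0\subset J(v_*)$.

Let $c=\sup_s\langle1+u_s,H_0\rangle$ and, for $K>0$,

$$Y_{s,K}=\{y:\langle u_s,f_y\rangle\le0,\ \langle1+u_s,\Phi(a(y)f_y^-)\rangle\le K\}.$$

Since $\psi(u_s)\ge1/2$, Markov's inequality gives $\pi(Y_{s,K})\ge1/2-c/K$. If $y\in Y_{s,K}$ for all $s$ in an infinite set $S$, then $y\in J(v_*)$ by (2.3) and (2.4). Hence

$$\pi(J(v_*))\ge\pi\big(\limsup_sY_{s,K}\big)\ge\tfrac12-c/K.$$

Now let $K\to\infty$. QED

We return to sequences and count from the beginning. Call $\varphi:2^{\mathbb N}\to[0,\infty]$ a *lower semicontinuous submeasure* if it is monotone and subadditive, $\varphi(\emptyset)=0$, and $\varphi(A)=\sup_n\varphi(A\cap[1,n])$ for all $A$.

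**THEOREM 3.4.** *Under the hypotheses of Theorem 3.1, let $\varphi$ be a lower semicontinuous submeasure with $\varphi(\mathbb N)=\infty$. Then there is $v_*\in\mathcal S$ with $J_0\subset J(v_*)$ and $\varphi(J(v_*))=\infty$. In particular, given $a_n>0$ with $a_n/n\to0$, one can obtain*

$$\limsup_n\frac{|J(v_*)\cap[1,n]|}{a_n}=\infty. \tag{3.2}$$

*Proof.* Let $\mathcal C=\{u\in D:\varphi(J'(u))=\infty\}$. Lemma IV(a), applied to a probability that charges every integer, gives $w\in U$ with $J'(w)\cup J'(-w)=\mathbb N$. So $\mathcal C$ contains a small positive multiple of $w$ or of $-w$.

Let $u\in\mathcal C$, and let $u_{n,l}$ be as in Lemma II. Then $J'(u)\subset\bigcup_lJ'(u_{n,l})$, so for each $n$ some $u_{n,l}$ lies in $\mathcal C$. Thus $\mathcal C$ is purifiable. Apply Proposition 2.1, with $\mathcal A_s$ the collection of finite sets $A$ such that $\varphi(A)>s$.

For (3.2) take $\varphi(A)=\sup_n|A\cap[1,n]|/a_n$. QED

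For a finite control space one can go further.

**LEMMA VI.** *Let $V$ be finite. There is a dense set of $u\in D$ for which $-u$ is a positive multiple of a finite sum $w_1+\dots+w_L$, where $w_l\in U$, $1+w_l\ge0$, and $\delta_{w_l}(t)$ is a Dirac measure a.e.*

**THEOREM 3.5.** *Under the hypotheses of Theorem 3.1, suppose that $V$ is finite. Then there is $v_*\in\mathcal S$ such that $J(v_*)$ contains $J_0$ and has positive upper density.*

*Proof.* Suppose not, and let $u,w_1,\dots,w_L$ be as in Lemma VI. Let $z_l(t)$ be the point that carries $\delta_{w_l}(t)$. Then $z_l\in\mathcal S$, and by (2.3)

$$J(z_l)\supset\{j:\langle w_l,f_j\rangle\le0\}\supset J_0.$$

So every $J(z_l)$ has density zero. For $j$ outside their union, $\langle w_l,f_j\rangle>0$ for all $l$, whence $\langle u,f_j\rangle<0$. Thus $J'(u)$ has density one for a dense set of $u\in D$.

Apply Proposition 2.1 with $\mathcal C=D$, letting $\mathcal A_s$ consist of the sets $A\subset[1,n]$ with $n\ge s$ and $|A|\ge n/2$. The resulting $J(v_*)$ contains $J_0$ and has upper density at least $1/2$, a contradiction. QED

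## 4. Sharpness

In this section $T=[0,1)$ carries Lebesgue measure and the variable $x$ is absent. Each integrand is bounded, and continuous in $v$. The integrals converge along the whole sequence $\{v_k\}$, and we take $\mathcal S$ with respect to the whole sequence. Passing to a subsequence could only make $\mathcal S$ smaller.

*Example 4.1* (the constant $1/2$). Let $V=\{-1,1\}$ and $v_k(t)=(-1)^{\lfloor kt\rfloor}$, so that $v_k\to0$ weakly. Given $A\subset\mathbb N$, put

$$g_j(t,v)=\begin{cases}ve^{t/j}&\text{if }j\in A,\\-ve^{t/j}&\text{otherwise.}\end{cases}$$

Then $\alpha_j=0$. For $v\in\mathcal S$ the entire function $G(\zeta)=\int_0^1v(t)e^{\zeta t}dt$ is not identically zero, since otherwise all moments of $v$ would vanish. Hence $G$ has a constant nonzero sign on some interval $(0,\varepsilon)$. Consequently $J(v)$ differs by a finite set from $A$ or from $\mathbb N\setminus A$.

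If $A$ is the set of even numbers, every $J(v)$ has upper Banach density exactly $1/2$. So the constant in Theorem 3.1 is optimal. Taking $\phi_k^j=g_j(\cdot,v_k)$ shows the same for Corollary 3.2.

Given any positive $a_n\to\infty$, we may instead let $A$ and its complement consist of alternating intervals whose lengths grow so fast that $\liminf_n|J(v)\cap[1,n]|/a_n=0$ for every $v\in\mathcal S$. Thus no unbounded lower estimate can be guaranteed for *all* large $n$, in contrast with (3.2).

Finally, let $Y=[0,1]\times\{-1,1\}$ carry the uniform probability $\pi$, and let $g_{\zeta,\sigma}(t,v)=\sigma ve^{\zeta t}$. Since $G$ has finitely many zeros in $[0,1]$, we have $\pi(J(v))=1/2$ for every $v\in\mathcal S$. So Theorem 3.3 is optimal.

*Example 4.2* (density zero). *For every infinite $V$ there are a tight sequence $\{v_k\}$ and an admissible sequence $\{g_j\}$ such that $J(v)$ has density zero for all $v\in\mathcal S$.*

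We first prove an estimate. Let $\xi_{i,l}$ be independent copies of a random variable $\xi\ge0$ with mean $1$, and put

$$R=\sum_{i=1}^m\Big(1-2^{-i}\sum_{l=1}^{2^i}\xi_{i,l}\Big).$$

Then, whatever $m$ and the law of $\xi$,

$$\mathbb P(R<-x)\le4/x\qquad(x>0). \tag{4.1}$$

Indeed, the probability that some $\xi_{i,l}$ exceeds $2^ix$ is at most $\sum_i2^i\,\mathbb P(\xi>2^ix)\le2/x$. Replace such values by $0$. The modified sum $\sum_i2^{-i}\sum_l\xi_{i,l}$ has mean at most $m$ and variance at most

$$\mathbb E\Big[\xi^2\sum_{i\ge1:\,2^ix\ge\xi}2^{-i}\Big]\le2x.$$

By Chebyshev's inequality it exceeds $m+x$ with probability at most $2/x$. This proves (4.1).

Choose distinct points $c_1,c_2,\dots$ of $V$. Partition $T$ into intervals $T_p$ of length $2^{-p}$, $p\in\mathbb N$, and put

$$m_p=8^p,\qquad N_p=2^{m_p+p+1}.$$

On $T_p$ let $v_k(t)=c_a$, where $1\le a\le N_p$ and $a\equiv\lfloor kt\rfloor\pmod{N_p}$. This sequence is tight: take $h=0$ on $\bigcup_pT_p\times\{c_1,\dots,c_{N_p}\}$ and $h=+\infty$ elsewhere.

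Divide $T_p$ into $2^n$ equal intervals $I$, and let $\mathcal Q_{p,n}$ be the set of pairs $Q=(I,a)$ with $1\le a\le N_p$. Define

$$\chi_Q(t,v)=N_p\,\mu(I)^{-1}1_I(t)\,\theta_{p,a}(v),$$

where $\theta_{p,a}:V\to[0,1]$ is continuous, equals $1$ at $c_a$, and vanishes at the other points among $c_1,\dots,c_{N_p}$. Then $\int\chi_Q(\cdot,v_k)\,d\mu\to1$.

For $v\in\mathcal S$ put $\xi_v(Q)=\int\chi_Q(\cdot,v)\,d\mu$. If $Q$ is uniform on $\mathcal Q_{p,n}$, then $\xi_v(Q)$ is nonnegative with mean $1$. Apply the martingale convergence theorem to the indicators of the sets $T_p\cap\{v=c_a\}$. For fixed $p$ and $n\to\infty$ it gives

$$\xi_v(Q)\to\begin{cases}N_p&\text{with probability }1/N_p,\\0&\text{otherwise,}\end{cases}\qquad\text{in law.} \tag{4.2}$$

Let $\Omega_n$ be the finite set of all arrays $\omega=(Q_{p,i,l})$ with $Q_{p,i,l}\in\mathcal Q_{p,n}$, where $1\le p\le n$, $1\le i\le m_p$ and $1\le l\le2^i$. Put

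$$g_\omega=\sum_{p=1}^n4^{-p}\sum_{i=1}^{m_p}\Big(1-2^{-i}\sum_{l=1}^{2^i}\chi_{Q_{p,i,l}}\Big).$$

Then $\alpha_\omega=0$. Fix $v\in\mathcal S$ and give $\Omega_n$ the uniform probability $\mathbb P_n$. We have

$$\int_Tg_\omega(\cdot,v)\,d\mu=\sum_{p\le n}4^{-p}R_p(\omega),$$

where each $R_p$ has the form considered in (4.1), with $m=m_p$.

Fix $p$. The variable $R_p$ involves fewer than $2^{m_p+1}$ samples, so by (4.2)

$$\liminf_n\mathbb P_n(R_p>m_p/2)\ge1-2^{-p}.$$

By (4.1), outside an event of probability at most $8\cdot2^{-p}$ we have $R_q\ge-2^{q+p-1}$ for all $q\le n$. When these inequalities and $R_p>m_p/2$ hold,

$$\sum_{q\le n}4^{-q}R_q>2^{p-1}-2^{p-1}\sum_{q\ge1}2^{-q}=0.$$

Hence $\limsup_n\mathbb P_n\{\int g_\omega(\cdot,v)\,d\mu\le0\}\le9\cdot2^{-p}$. Since $p$ was arbitrary,

$$\mathbb P_n\Big\{\omega:\int_Tg_\omega(\cdot,v)\,d\mu\le\alpha_\omega\Big\}\to0. \tag{4.3}$$

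Form $\{g_j\}$ by running through the list $\{g_\omega\}_{\omega\in\Omega_n}$ exactly $n|\Omega_{n+1}|$ times, successively for $n=1,2,\dots$. An initial segment consists of complete runs and at most one incomplete run, whose relative length tends to $0$. By (4.3), $J(v)$ has density zero.

Thus the rate $o(n)$ in Theorem 3.4 is optimal for every infinite $V$, even a countable compact one. Together with Theorem 3.5, this shows that positive upper density can be guaranteed exactly when $V$ is finite.

*Example 4.2 (continued).* The condition $C_j\to\infty$ in (2.5) is also necessary when $V$ is infinite. The countably many integrands $\chi_Q$ are nonnegative and have $\alpha_Q=1$. By (4.2), $\sup_Q\xi_v(Q)=\infty$ for every $v\in\mathcal S$. If $\{C_j\}$ is bounded on an infinite set of indices, place the $\chi_Q$ at those indices and put $g_j=0$ elsewhere. Then no $v\in\mathcal S$ satisfies (2.5).

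*Example 4.3* (no infinite subfamily). *For $V=\{0,1\}$ there is a sequence $\{g_j\}$ with the following property. For every infinite $A\subset\mathbb N$ there is a sequence $\{v_k\}$ such that $A\setminus J(v)$ is infinite for all $v\in\mathcal S$.*

Let $K_1,K_2,\dots$ be independent random variables on $T$ that take the value $m\ge1$ with probability $p_m=4^{-m^2}$, and the value $0$ otherwise. Choose measurable $e_m:T\to[-1,1]$ such that every measurable function $T\to[-1,1]$ is an $L_1(\mu)$-limit point of $\{e_m\}$. Put

$$g_j(t,v)=v\gamma_j(t),\qquad \gamma_j=\sum_{m=1}^j\frac{m!}{p_m}\,e_m1_{\{K_j=m\}}.$$

Given $A$, choose sets $A_m\subset A\cap[m,\infty)$ with $|A_m|=m^2/p_m$, and let

$$B=\{t:K_j(t)\le m\text{ for all }m\text{ and all }j\in A_m\}.$$

Then $\mu(T\setminus B)\le\sum_m2p_{m+1}m^2/p_m=\frac12\sum_mm^216^{-m}<1$. On $B$,

$$\frac1{m!\,|A_m|}\sum_{j\in A_m}\gamma_j=\sum_{i=1}^m\frac{i!}{m!}\,e_iW_{m,i},\qquad W_{m,i}=\frac1{p_i|A_m|}\sum_{j\in A_m}1_{\{K_j=i\}}. \tag{4.4}$$

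On $T$, each $W_{m,i}$ has mean $1$, and $W_{m,m}$ has variance at most $m^{-2}$. Also $\sum_{i<m}i!/m!\le2/m$. So the first expression in (4.4) is within $3/m$ of $e_m$ in $L_1(B)$.

Let $v_k(t)=1_B(t)\,(\lfloor kt\rfloor\bmod2)$; this converges weakly to $\frac121_B$. Every $v\in\mathcal S$ vanishes a.e. off $B$. Hence $u=v-\frac121_B$ satisfies $|u|=\frac121_B$ a.e., and $j\in J(v)$ means $\int u\gamma_j\,d\mu\le0$. If $A\setminus J(v)$ were finite, (4.4) would give $\limsup_m\int ue_m\,d\mu\le0$. By the choice of $\{e_m\}$, however, this upper limit is $\mu(B)/2>0$.

*Remark 4.4.* A nonatomic finite measure space is not saturated precisely when, on some set of positive measure, its $\sigma$-algebra is countably generated modulo null sets. The normalized measure algebra of such a set is isomorphic to that of $[0,1)$. We may transport the examples to this set, taking zero integrands and constant controls elsewhere. The bounds are therefore sharp on every nonatomic finite measure space that is not saturated.

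## Appendix A

We work under the reductions of §2. We use Lyapunov's theorem in the following form [6]. Let $\beta_1,\dots,\beta_L\ge0$ be measurable functions on $T$ with sum $1$, and let $\phi_1,\dots,\phi_L:T\to\mathbb R^m$ be integrable. Then there is a measurable $a:T\to\{1,\dots,L\}$ with

$$\int_T\phi_{a(t)}(t)\,\mu(dt)=\sum_i\int_T\beta_i\phi_i\,d\mu,\qquad \beta_{a(t)}(t)>0\ \text{ a.e.} \tag{a.1}$$

(The second assertion follows by adjoining the coordinate $1_{\{\beta_i=0\}}$ to $\phi_i$.) Take $\beta_i=1/L$ and treat all cyclic shifts of $(\phi_i)$ simultaneously. With indices modulo $L$, we obtain a measurable $a$ such that

$$\int_T\phi_{l+a(t)}(t)\,\mu(dt)=\frac1L\sum_i\int_T\phi_i\,d\mu\quad\text{for every }l. \tag{a.2}$$

We also write $\Gamma u=(\langle u,f_y\rangle)_{y\in J_0}$ for $u\in L_\infty$ with $Eu=0$. The kernel of $\Gamma$ is $U$. Its range is finite-dimensional, so every linear right inverse is bounded.

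*Proof of Lemma II.* Assume $\varepsilon<1$. Partition $V$ into nonempty Borel sets $B_1,\dots,B_N$ of diameter at most $\varepsilon/3$, and pick $b_i\in B_i$. Take $L>3N/\varepsilon$ and put $\rho=1+u$. Partition $[0,1)$ into consecutive half-open intervals $I_i(t)$ of lengths $p_i(t)=E(\rho1_{B_i})(t)$, and let $\Delta_l=[(l-1)/L,l/L)$. Define

$$\sigma_l(t,v)=\rho(t,v)\,\frac{L\,|I_i(t)\cap\Delta_l|}{p_i(t)}\qquad(v\in B_i),$$

with $0/0=0$. Then $E\sigma_l=1$ and $L^{-1}\sum_l\sigma_l=\rho$ a.e.

Let $z_l(t)=b_i$ when $I_i(t)$ contains the midpoint of $\Delta_l$. For each $t$, all but at most $N$ of the $\Delta_l$ lie in a single $I_i(t)$. Hence

$$\frac1L\sum_l\langle\sigma_l,d_{z_l}\rangle\le\frac\varepsilon3+\frac NL<\frac{2\varepsilon}3.$$

Let $F_n$ consist of the $f_y$, $y\in J_0$, and the first $n$ terms of a dense sequence in $L_1$. Apply (a.2) to the functions $\phi_l$ with coordinates $E(\sigma_ld_{z_l})$ and $E(\sigma_lf)$, $f\in F_n$. Put

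$$1+u_{n,l}(t,v)=\Big(1-\frac\varepsilon3\Big)\sigma_{l+a(t)}(t,v)+\frac\varepsilon3\,\rho(t,v).$$

Then $\langle u_{n,l},f\rangle=\langle u,f\rangle$ for $f\in F_n$, and $u_{n,l}\in D$. The mean of the $u_{n,l}$ over $l$ is $u$. The function $t\mapsto z_{l+a(t)}(t)$ shows that $u_{n,l}$ is $\varepsilon$-pure. Finally, $0\le1+u_{n,l}\le L\rho$ for all $n$, so $u_{n,l}\rightharpoonup u$. QED

*Proof of Lemma III.* We may assume $H\ge h$. Pick $u_0\in\mathcal C$ and put

$$W_0=\{u\in D:\langle u,H\rangle<\langle u_0,H\rangle+1\}.$$

Suppose that $W_{s-1}$ is open and meets $\mathcal C$. Choose $O_s\in\mathcal O_s$ that meets $W_{s-1}\cap\mathcal C$. Then choose $u_s\in W_{s-1}\cap O_s\cap\mathcal C$ and $z_s$ with $\langle1+u_s,d_{z_s}\rangle<2^{-s}$. Put

$$W_s=W_{s-1}\cap O_s\cap\{u:\langle1+u,d_{z_s}\rangle<2^{-s}\}.$$

This set is open and contains $u_s$, so the induction continues. Clearly $u_s\in W_0\cap O_1\cap\dots\cap O_s$.

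By the triangle inequality,

$$\int_Td(z_s,z_{s+1})\,d\mu\le\langle1+u_{s+1},d_{z_s}+d_{z_{s+1}}\rangle<2^{1-s}.$$

So $z_s$ converges a.e. to a measurable $v_*:T\to\hat V$. Since also $\sum_s\langle1+u_s,d_{z_s}\rangle<\infty$, we obtain

$$\int_Vd(v,v_*(t))\,\delta_{u_s}(t)(dv)\to0\quad\text{a.e.} \tag{a.3}$$

Extend $h$ by $+\infty$ to $T\times\hat V$. It remains lower semicontinuous in $v$, because its sublevel sets are compact. By (a.3), the portmanteau theorem and Fatou's lemma,

$$\int_Th(\cdot,v_*)\,d\mu\le\liminf_s\langle1+u_s,h\rangle<\infty.$$

So, after modification on a null set, $v_*$ takes its values in $V$. Each $\delta_{u_s}(t)$ is carried by $\operatorname{supp}\delta(t)$, which is closed in $V$. By (a.3), $v_*(t)$ lies in this support a.e., and hence $v_*\in\mathcal S$.

The same argument proves (2.4) for $\max(f,-K)$. For large $K$,

$$f\le\max(f,-K)\le f+\Big(\sup_{x\ge K}\frac{x}{\Phi(x)}\Big)\Phi(f^-).$$

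Letting $K\to\infty$ gives (2.4) for $f$. QED

*Proof of Lemma IV.* (a) Let $\{e_i\}$ be weak\* dense in the unit ball of $U$. Then $b\in U_\perp$ if and only if all $\langle e_i,b\rangle$ vanish; in particular, this event is measurable. Take $w=\sum_i2^{-i}\lambda_ie_i$, with independent $\lambda_i$ uniform on $[-1,1]$. For each $z$ with $b(z)\notin U_\perp$ we have $\langle w,b(z)\rangle\ne0$ almost surely. Fubini's theorem gives (a).

(b) Call an element of $U$ *regular* if it has the property in (a). For regular $u$ we have $\psi(u)+\psi(-u)=1$. For every $u$ and $\lambda>0$ we have $\psi(\lambda u)=\psi(u)$.

If $\psi>1/2$ somewhere on $U$, take $O=\{u\in D:\psi(u)>1/2\}$. This set is nonempty by homogeneity and open by Fatou's lemma.

Otherwise $\psi=1/2$ at every regular element, and we take $O=D$. For $u\in D$ the sets

$$\{\langle w,b\rangle\ne0,\ \langle u+\lambda w,b\rangle=0\},\qquad\lambda\in\mathbb R,$$

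are pairwise disjoint. So $u+\lambda w$ is regular for all but countably many $\lambda$, and the regular elements are dense in $D$. QED

*Proof of Lemma V.* If $U=\{0\}$, take $O=D$. Otherwise, replace every $f_j\in U_\perp$ by a fixed function outside $U_\perp$; this can only shrink the sets $J'(u)$. Here and below $U$ and $\Gamma$ keep their original meaning.

The sets $J'(u)$ are unchanged if we multiply $f_j$ by a positive number or add an element of $U_\perp$. Since $U$ is weak\* closed, it is the dual of $L_1/U_\perp$. We may therefore assume

$$\|f_j\|_1\le2,\qquad \langle e_j,f_j\rangle=1\ \text{ for some }e_j\in U\text{ with }\|e_j\|_\infty\le1. \tag{a.4}$$

*Step 1: the set $O$.* Put $\tau_Kf=\max(-K,\min(f,K))$ and $z_j=(\tau_Kf_j)_{K\in\mathbb N}$. Let $Z$ be the closure of $\{z_j\}$ in the product of the balls $\{\|\cdot\|_\infty\le K\}$, each with its weak\* topology. Then $Z$ is compact and metrizable. Every $z=(z^K)\in Z$ satisfies

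$$\|z^1\|_1+\sum_K\|z^{K+1}-z^K\|_1\le2,$$

since this holds for each $z_j$ and the left side is lower semicontinuous. So $b(z)=\lim_Kz^K$ exists in $L_1$. For $u\in U$ the function $\langle u,b(z)\rangle=\lim_K\langle u,z^K\rangle$ is Borel in $z$.

Let $\pi$ be the narrow limit of the empirical distributions of $z_1,\dots,z_N$ along some sequence of values $N\to\infty$. Lemma IV, applied to $(Z,\pi)$ and $b$, provides $\psi$ and $O$.

Fix $r$, and fix $u\in O$ with $\psi(u)\ge1/2$. Since such $u$ are dense in $O$, it suffices to find $u_p\in D$ and $n_p\to\infty$ such that

$$u_p\rightharpoonup u,\qquad |J'(u_p)\cap(n_p,n_p+r]|\ge r/2\ \text{ for large }p. \tag{a.5}$$

*Step 2: a favorable limit block.* Along a further subsequence of the values $N$, the empirical distributions of the blocks $(z_{n+1},\dots,z_{n+r})$, $0\le n<N$, converge to a probability on $Z^r$. All its marginals equal $\pi$, and it is carried by the limit points of the sequence of blocks. For $(\zeta_1,\dots,\zeta_r)\in Z^r$ put

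$$I_-=\{i:\langle u,b(\zeta_i)\rangle<0\},\qquad I_0=\{i:b(\zeta_i)\in U_\perp\}.$$

The mean of $|I_-|+\frac12|I_0|$ is $r\psi(u)$. Hence we can fix a limit point $(\zeta_1,\dots,\zeta_r)$ with

$$|I_-|+\tfrac12|I_0|\ge r/2. \tag{a.6}$$

Let $B_{n,K}=\{\max_{1\le i\le r}|f_{n+i}|>K\}$. Let $n$ run through a sequence along which the blocks converge to $(\zeta_i)$ and, for each $K$, $\nu(B_{n,K})$ converges to some $\beta_K$. By (a.4), $\sum_K\beta_K\le2r$, so $\liminf_KK\beta_K=0$. We can therefore choose first $K_p\to\infty$ and then $n_p\to\infty$ such that, with $B_p=B_{n_p,K_p}$,

$$K_p\,\nu(B_p)\to0,\qquad \langle u,\tau_{K_p}f_{n_p+i}\rangle\to\langle u,b(\zeta_i)\rangle\quad(1\le i\le r). \tag{a.7}$$

*Step 3: removal of the large values.* Choose $M\ge1$ with $M^{-1}\le1+u\le M$. Put $u_p'=0$ on $B_p$, and on the complement $B_p^c$ put

$$1+u_p'=(1+u)\,\frac{E1_{B_p^c}}{E\big((1+u)1_{B_p^c}\big)}.$$

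The quotient is defined $\nu$-a.e. on $B_p^c$. We have $Eu_p'=0$ and $M^{-2}\le1+u_p'\le M^2$. Since $Eu=0$,

$$\|u_p'-u\|_1=\int_{B_p}|u|\,d\nu+\int_T|E(u1_{B_p})|\,d\mu\le2M\nu(B_p).$$

Hence $u_p'\rightharpoonup u$. Moreover, by (a.7),

$$\langle u_p',f_{n_p+i}\rangle=\langle u_p',\tau_{K_p}f_{n_p+i}\rangle\to\langle u,b(\zeta_i)\rangle.$$

Since $\Gamma u_p'\to\Gamma u=0$, a right inverse of $\Gamma$ gives $u_p''\in U$ with $\|u_p''-u_p'\|_\infty\to0$. By (a.4),

$$\eta_p:=\max_{i\le r}\big|\langle u_p'',f_{n_p+i}\rangle-\langle u,b(\zeta_i)\rangle\big|\to0.$$

*Step 4: half of $I_0$.* Let $w_p=\sum_{i\le r}\lambda_ie_{n_p+i}$, with independent $\lambda_i$ uniform on $[-1,1]$. For each $i$, conditioning on the other coefficients shows that $|\langle w_p,f_{n_p+i}\rangle|<1/(2r)$ has probability at most $1/(2r)$. So we can fix $w_p\in U$ with

$$\|w_p\|_\infty\le r,\qquad |\langle w_p,f_{n_p+i}\rangle|\ge\frac1{2r}\quad(1\le i\le r).$$

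Changing the sign of $w_p$ if necessary, we may assume that $\langle w_p,f_{n_p+i}\rangle<0$ for at least half of the $i\in I_0$. Put

$$u_p=u_p''+(2r\eta_p+1/p)\,w_p.$$

Then $\|u_p-u_p'\|_\infty\to0$. Hence $u_p\in D$ for large $p$, and $u_p\rightharpoonup u$. For the chosen indices $i\in I_0$,

$$\langle u_p,f_{n_p+i}\rangle\le\eta_p-\frac{2r\eta_p+1/p}{2r}<0.$$

For $i\in I_-$ we have $\langle u_p,f_{n_p+i}\rangle\to\langle u,b(\zeta_i)\rangle<0$. Together with (a.6), this proves (a.5). QED

*Proof of Lemma VI.* Write $V=\{1,\dots,N\}$ and $p(t,i)=\delta(t)(\{i\})$. Let $i(t)$ be the least index maximizing $p(t,\cdot)$. Fix $u\in D$ and an open set $W$ containing it. Choose $\lambda>0$ such that $w=-\lambda u$ satisfies $\|w\|_\infty\le1/2$.

We first empty the points of small mass. For $0<\kappa\le1/N$ put $A_\kappa=\{p<\kappa\}$. For $\phi\in L_\infty$ define $P_\kappa\phi$ to be $\phi$ on $A_\kappa$, to be $-E(\phi1_{A_\kappa})(t)/p(t,i(t))$ at $(t,i(t))$, and to be $0$ elsewhere. Then

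$$EP_\kappa\phi=0,\qquad |P_\kappa\phi|\le N^2\kappa\|\phi\|_\infty\ \text{ off }A_\kappa,\qquad \nu(A_\kappa)\le N\kappa.$$

So $P_\kappa\phi\rightharpoonup0$ as $\kappa\to0$.

The subspaces $\Gamma\{\phi:E\phi=0,\ \phi=0\text{ on }A_\kappa\}$ increase as $\kappa$ decreases. Their union is dense in the range of $\Gamma$, as one sees from $\phi-P_\kappa\phi\rightharpoonup\phi$. By finite dimensionality they equal that range for some $\kappa=\kappa_0$. For $\kappa\le\kappa_0$ we can therefore choose $c_\kappa$, vanishing on $A_{\kappa_0}$, with

$$Ec_\kappa=0,\qquad \Gamma c_\kappa=\Gamma P_\kappa(1+w),\qquad \|c_\kappa\|_\infty\to0.$$

The function $w^\kappa=w-P_\kappa(1+w)+c_\kappa$ belongs to $U$ and equals $-1$ on $A_\kappa$. Off $A_\kappa$ its uniform distance from $w$ tends to $0$. Thus for small $\kappa$ we have $1+w^\kappa\ge0$ and $-w^\kappa/\lambda\in D$, and $-w^\kappa/\lambda\rightharpoonup u$. Fix such a $\kappa$ with $-w^\kappa/\lambda\in W$.

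Next we round the probability vector $q(t)=\delta_{w^\kappa}(t)$ to multiples of $1/L$. Partition $[0,1)$ into consecutive half-open intervals of lengths $q_i(t)$. For $\theta\in[0,1)$ let $q_i^\theta(t)$ be the proportion of the points $(\theta+l)/L$, $0\le l<L$, that lie in the $i$th interval. These vectors range over a finite set, and their mean over $\theta$ is $q(t)$. Also $|q_i^\theta-q_i|\le1/L$, and $q_i^\theta=0$ wherever $q_i=0$, in particular on $A_\kappa$.

By (a.1) we can measurably select one of these vectors for a.e. $t$, preserving the integrals of the $f_y$, $y\in J_0$. The selection has the form $\delta_{w'}$, with $w'\in U$ and $\|w'-w^\kappa\|_\infty\le1/(L\kappa)$. Hence $-w'/\lambda\in W$ for large $L$.

Finally, $\delta_{w'}(t)$ is the mean of $L$ Dirac measures that depend measurably on $t$. Their densities with respect to $\delta(t)$ are at most $L(1+w')$. Permute them cyclically according to (a.2), so that each gives the same integrals to the $f_y$, $y\in J_0$. They then have the form $\delta_{w_l}$ with $w_l\in U$, and $w'=L^{-1}\sum_lw_l$. QED

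**Acknowledgments.** The framework, the relaxation step and the treatment of atoms are Balder's [2a]. Lemma III is in the spirit of the Baire category method of Cellina [5]. The limits $b(z)$ in the proof of Lemma V are the biting limits of Brooks and Chacon [4]. The use of analyticity in Example 4.1 is the classical device for constructing overcomplete sequences; cf. Klee [11]. Example 4.2 uses the truncation method of Feller's work on unfavorable "fair" games [7].
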